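# Stability of Standing Pulses in Neural Networks with Nonsaturating Gain: An Exact Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-pulses, stationary states that are active on a ball and cross threshold transversally, of the neural field equation with the nonsaturating piecewise-linear gain of Guo and Chow. For every radial, locally Lipschitz connection function, every dimension and every gain, we show that linear stability is determined by the existence function, the curve of threshold against pulse radius. In one dimension, a pulse is stable exactly when it lies on the initial branch of this curve at a point of negative slope. In higher dimensions, the stability of every azimuthal mode follows from the same curve by quadratures. For the one-dimensional wizard hat we find the sharp gain below which stable single-pulses exist, and we prove their uniqueness unless excitation dominates. When it dominates, infinitely many coexist at one threshold for an explicit set of gains. For one-dimensional Mexican hats with Gaussian tails and net excitation, arbitrarily many coexist at suitable thresholds for every sufficiently small positive gain.

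## 1. Introduction

Localized self-sustained activity in a neural field is a standard model of working memory, and it can hold a memory only if it survives perturbation. We consider the equation

$$
\partial_t u(x,t)+u(x,t)=\int_{\mathbb R^d}w(x-y)f[u(y,t)]\,dy \tag{1.1}
$$

with the gain function

$$
f[u]=[\alpha(u-u_T)+1]\,\Theta(u-u_T),\qquad \alpha>0,\quad u_T>0, \tag{1.2}
$$

where $\Theta$ is the Heaviside function. The connection function $w$ is always real, radial and locally Lipschitz. The main example is the wizard hat

$$
w(x)=Ae^{-a|x|}-e^{-|x|},\qquad A>1,\quad a>1,\quad d=1. \tag{1.3}
$$

Amari [1] solved the case $\alpha=0$, $d=1$. A pulse of half-width $R$ has threshold $\Phi(R)=\int_0^{2R}w$, and it is stable when $\Phi'(R)<0$. A lateral inhibition network therefore has at most one stable single-pulse. For $\alpha=0$ in the plane, the eigenvalues are explicit boundary integrals [4]. Results for other gain functions include the existence of stable and unstable pulses for rapidly saturating gains [8, 10, 13], and of localized states near a Turing bifurcation [5].

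Guo and Chow [6, 7] adopted (1.2) because neurons that hold a memory fire far below saturation. They constructed pulses for (1.3), derived an eigenvalue equation, and evaluated it for selected parameters. In their examples the small pulse and the third pulse were unstable, the large (possibly dimpled) pulse was stable, and no other stable pulse appeared. They left open whether a general theorem like Amari's holds for $\alpha>0$.

In this paper we prove such a theorem in every dimension (Theorem 3.1). The existence function $\Phi$ has an initial branch $0<R<R_*$, and every single-pulse beyond this branch is unstable. On the branch, the radial mode is governed by the sign of $\Phi'$, and the azimuthal modes by the signs of explicit integral transforms of $\Phi$.

We then ask whether the large pulse is the only stable one. For (1.3), stable single-pulses exist for some threshold exactly when $\alpha$ is below an explicit critical gain, and they are unique if $A\le a$. If $A>a$, infinitely many can coexist, and this occurs for the main kernel and gain of [7] (Theorem 4.1). For one-dimensional Mexican hats with Gaussian tails and positive integral, Amari's uniqueness fails at suitable thresholds for every sufficiently small $\alpha>0$ (Theorem 5.1).

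Our tools come from the theory of truncated convolution operators. For $d=1$ the differential identities of the Appendix belong to Krein's theory [11, 3]. For $d=2$, identities coupling adjacent Fourier orders were found in estimation theory by Levy and Tsitsiklis [12], and the recursion (2.5) is of Darboux–Crum type [2]. We prove the versions that we need. To our knowledge, their connection with pulse stability is new. The oscillation behind the coexistence results is of the kind known in reversible ODEs as collapsed snaking [9].

## 2. Eigenvalue equation for stability

Let $\Omega_R=\{|x|<R\}$. A *single-pulse* of radius $R$ is a stationary solution $u_0$ such that $u_0>u_T$ in $\Omega_R$, $u_0<u_T$ outside $\overline\Omega_R$, and $c=|\nabla u_0|>0$ on $\partial\Omega_R$. We identify translates. We assume neither symmetry nor monotonicity, so dimple pulses are included. Note that $w*g\in C^1$ for every integrable $g$ of compact support.

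Linearizing (1.1) as in [7] gives

$$
(1+\lambda)v(x)=Lv(x)\equiv\int w(x-y)v(y)\,d\mu(y),\qquad d\mu=\alpha\mathbf 1_{\Omega_R}dy+c^{-1}dS, \tag{2.1}
$$

where $dS$ is surface measure on $\partial\Omega_R$ (counting measure if $d=1$). The operator $L$ is compact and self-adjoint on $L^2(\mu)$. Translations give $d$ eigenfunctions with $\lambda=0$. We call the pulse *stable* if no eigenvalue is positive and $\lambda=0$ has multiplicity exactly $d$. We call it *unstable* if some eigenvalue is positive.

### 2.1. The existence function

On $L^2(\Omega_R)$ define

$$
T_Rg=g-\alpha\,w*(g\mathbf 1_{\Omega_R}).
$$

The bottom of the spectrum of $T_R$ is continuous and nonincreasing in $R$, and it tends to $1$ as $R\to0$. Let $R_*\in(0,\infty]$ be the first radius at which it vanishes.

For $R<R_*$ let $Q_R=T_R^{-1}1$. This function is radial. Denote its boundary value by $q_0(R)$, which we will see is positive. The *existence function* is

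$$
\Phi(R)=\frac1\alpha\Big(1-\frac1{q_0(R)}\Big). \tag{2.2}
$$

Put $p_R=Q_R/q_0(R)$ and $u_R=w*(p_R\mathbf 1_{\Omega_R})$. Then $p_R=1+\alpha(u_R-\Phi(R))$ on $\overline\Omega_R$. Hence $u_R$ is a single-pulse with threshold $\Phi(R)$ whenever it satisfies the inequalities in the definition.

Conversely, the firing rate $p$ of a single-pulse satisfies $T_Rp=1-\alpha u_T$, and $p=1$ on the boundary. So if $R<R_*$, then $u_0=u_R$ and $u_T=\Phi(R)$.

### 2.2. Angular modes

Let $\mathcal Y_n$ be the space of spherical harmonics of degree $n$. We use only indices with $\mathcal Y_n\ne0$, so $n\in\{0,1\}$ if $d=1$. The Funk–Hecke formula gives continuous symmetric kernels $w_n$ such that

$$
\int_{S^{d-1}}w(re-se')Y(e')\,de'=w_n(r,s)Y(e),\qquad Y\in\mathcal Y_n.
$$

On functions $g(r)Y(e)$, the operator $T_R$ acts on the profile $g$ as

$$
T_{n,R}\,g=g-\alpha\int_0^Rw_n(\cdot,s)g(s)s^{d-1}ds.
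$$

Inner products of profiles carry the weight $r^{d-1}$. For $R<R_*$, the operator $T_{n,R}$ is positive definite and is invertible on $C[0,R]$. Define

$$
G_n=R^{d-1}T_{n,R}^{-1}w_n(\cdot,R),\qquad \gamma_n(R)=G_n(R),\qquad q_n(R)=R^{-n}(T_{n,R}^{-1}r^n)(R). \tag{2.3}
$$

The Appendix proves the following properties on $(0,R_*)$.

1. Each $q_n$ is positive, $q_n(0^+)=1$, and, when $\mathcal Y_{n+1}\neq0$,
$$
q_n'=\alpha(\gamma_n-\gamma_{n+1})q_n. \tag{2.4}
$$
2. In $\overline\Omega_R$ we have $\partial_ru_R=-G_1$. In particular, a single-pulse has $c=\gamma_1(R)$.
3. The function $q_0=1/(1-\alpha\Phi)$ determines all the others:
$$
q_{n+1}(R)=\frac{2n+d}{R^{2n+d}\,q_n(R)}\int_0^Rq_n(r)^2r^{2n+d-1}dr. \tag{2.5}
$$
4. If $R_*<\infty$, then $\log(1-\alpha\Phi)$ is unbounded as $R\uparrow R_*$.

By Property 4, $R_*$ can also be read from the curve. It is the first radius at which $\Phi$ accumulates at $1/\alpha$ or at $-\infty$.

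## 3. Stability criteria

Let $\lambda_n$ be the top of the spectrum of $L-I$ on the mode $\mathcal Y_n$ of a radial pulse.

**Theorem 3.1.** *Let $d\ge1$ and $\alpha>0$, and let $w$ be radial and locally Lipschitz. Consider a single-pulse of radius $R$.*

*(i) If $R\ge R_*$, the pulse is unstable.*

*(ii) If $R<R_*$, the pulse is radial and $u_T=\Phi(R)$. For each $n$ there is at most one radial profile, up to scale, with a nonnegative eigenvalue, and*

$$
\operatorname{sgn}\lambda_0=\operatorname{sgn}\Phi'(R),\qquad \lambda_1=0,\qquad
\operatorname{sgn}\lambda_n=-\operatorname{sgn}(q_1\cdots q_{n-1})'(R)\quad(n\ge2).
$$

*Thus the pulse is stable if and only if $R<R_*$, $\Phi'(R)<0$ and, when $d\ge2$, $(q_1\cdots q_m)'(R)>0$ for all $m\ge1$.*

*Proof.* For $v\in L^2(\mu)$, put $\eta=\alpha v$ in $\Omega_R$ and $\xi=v/c$ on $\partial\Omega_R$. The quadratic form of $I-L$ is

$$
\mathcal Q(\eta,\xi)=\frac1\alpha\langle\eta,T_R\eta\rangle-2\int\xi\,(w*\eta)\,dS+\int c\,\xi^2dS-\iint w(x-y)\xi(x)\xi(y)\,dS\,dS.
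$$

Its negative index is the number of positive eigenvalues, and its nullity is the multiplicity of $\lambda=0$.

(i) If $T_R$ has a negative direction $\eta$, then $\mathcal Q(\eta,0)<0$. Otherwise $T_R$ has a nonzero finite-dimensional kernel $N\subset C^1(\overline\Omega_R)$.

Suppose that every element of $N$ vanishes on the boundary. Differentiating $\phi=\alpha w*(\phi\mathbf 1_{\Omega_R})$ then shows that $\partial_1N\subset N$. A complex eigenvector of $\partial_1$ would be exponential along each chord parallel to the $x_1$-axis and zero at its ends. This is impossible.

Hence some $\phi\in N$ has nonzero boundary values. For small $\epsilon>0$,

$$
\mathcal Q(\phi,\epsilon\phi)=-\frac{2\epsilon}\alpha\int\phi^2dS+O(\epsilon^2)<0.
$$

(ii) The first assertion was shown in Section 2.1. Since $c$ is now constant, the modes decouple. On a normalized harmonic of degree $n$, with $\eta$ a profile and $\xi$ a number,

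$$
\mathcal Q=\frac1\alpha\langle\eta,T_{n,R}\eta\rangle-2\xi\langle\eta,T_{n,R}G_n\rangle+R^{d-1}\big(c-R^{d-1}w_n(R,R)\big)\xi^2.
$$

Evaluating the equation for $G_n$ at $r=R$ gives

$$
\alpha\langle G_n,T_{n,R}G_n\rangle=R^{d-1}\big(\gamma_n-R^{d-1}w_n(R,R)\big).
$$

We complete the square and use $c=\gamma_1$ to obtain

$$
\mathcal Q=\frac1\alpha\big\langle\eta-\alpha\xi G_n,\,T_{n,R}(\eta-\alpha\xi G_n)\big\rangle+R^{d-1}(\gamma_1-\gamma_n)\xi^2.
$$

The first term is positive definite. So there is at most one nonpositive direction, and $\lambda_n$ has the sign of $\gamma_n-\gamma_1$. Finally, (2.2) and (2.4) give

$$
\gamma_0-\gamma_1=q_0\Phi',\qquad \alpha(\gamma_n-\gamma_1)=-\big(\log(q_1\cdots q_{n-1})\big)'\quad(n\ge2).\qquad\square
$$

### 3.1. The small, large and third pulses

For $d=1$, let $\Gamma_R(\cdot,y)=T_R^{-1}w(\cdot-y)$, so that $T_R^{-1}=I+\alpha\Gamma_R$. Define the *effective connection function* $w_\alpha(2R)=\Gamma_R(R,-R)$. Then $\gamma_0-\gamma_1=2w_\alpha(2R)$, and the following form of Amari's theorem results.

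**Corollary 3.2.** *Let $d=1$. A single-pulse with $R<R_*$ satisfies*

$$
\int_0^{2R}w_\alpha(s)\,ds=-\frac1\alpha\log(1-\alpha u_T).
$$

*It is stable if $w_\alpha(2R)<0$, and it has exactly one positive eigenvalue if $w_\alpha(2R)>0$. Single-pulses with $R\ge R_*$ are unstable.*

List all the roots of $\Phi(R)=u_T$ in $(0,R_*)$ in increasing order, and suppose that they are simple. Since $\Phi(0^+)=0$, their slopes alternate and the first is positive. Pulses at odd-numbered roots are therefore unstable in every dimension, and pulses at even-numbered roots are stable when $d=1$. This explains the pattern found in [7].

### 3.2. Azimuthal stability

By (2.5), $q_0q_1$ is the mean of $q_0(|x|)^2$ over $\Omega_R$. If $\Phi'>0$ on $(0,R)$ and $\Phi'(R)=0$, this mean has positive derivative at $R$, so $q_1'(R)>0$. A pulse at such a first fold therefore has $\lambda_2<0$, whatever the connection function. For monotone kernels, the azimuthal conditions can be dropped altogether.

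**Corollary 3.3.** *Let $d\geq2$, and let $w$ be strictly decreasing in $|x|$ on $[0,2R]$. A single-pulse of radius $R$ is stable if and only if $R<R_*$ and $\Phi'(R)<0$.*

*Proof.* Assume $R<R_*$, and fix $r,s\in(0,R]$. The function $\tilde w(t)=w\big(\sqrt{r^2+s^2-2rst}\big)$ is strictly increasing. Let $P_n$ be the Gegenbauer polynomial for $S^{d-1}$ with $P_n(1)=1$. Its differential equation and an integration by parts give

$$
w_n(r,s)=\frac{|S^{d-2}|}{d-1}\int_{-1}^1(1-t^2)^{(d-1)/2}\,\frac{P_n'(t)}{P_n'(1)}\,d\tilde w(t),\qquad n\ge1.
$$

For $n\ge2$ we have $|P_n'|<P_n'(1)$ on $(-1,1)$, so $|w_n|<w_1$. The self-adjoint operator $I-T_{1,R}$ has a positive kernel and top eigenvalue below one, so its norm is below one. Comparing Neumann series in (2.3) term by term gives $\gamma_n<\gamma_1$. $\square$

## 4. Stability of wizard hat pulses for different gain $\alpha$

In this section $w$ is given by (1.3). As in [6, 7], the profile $Q_R$ solves

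$$
Q''''-BQ''+CQ=a^2,\qquad B=a^2+1-2\alpha(aA-1),\quad C=a^2-2\alpha a(A-a). \tag{4.1}
$$

Let $\omega_1^2,\omega_2^2$ be the roots of $s^2-Bs+C$, and put

$$
\alpha_\pm=\frac{a^2-1}{2(\sqrt{aA}\mp1)^2},\qquad \varphi(k)=\arctan k+\arctan\frac ka.
$$

If $A\ge a^3$, set $\alpha_*=\alpha_+$. If $A<a^3$, let $\alpha_*$ be the gain at which $\omega_j=ik_j$ with $k_1>k_2>0$ and

$$
\frac{\pi/2-\varphi(k_2)}{k_2}=\frac{3\pi/2-\varphi(k_1)}{k_1}. \tag{4.2}
$$

We show below that this gain exists, is unique and exceeds $\alpha_+$. When $C>0$ we write

$$
\sigma^2=B+2\sqrt C,\qquad \nu^2=2\sqrt C-B,\qquad u_M=\frac{1-\sqrt C/a}{\alpha},
$$

taking $\sigma$ and $\nu$ nonnegative whenever they are real.

**Theorem 4.1.** *Let $w$ be the wizard hat (1.3).*

*(i) A stable single-pulse exists for some $u_T>0$ if and only if $\alpha<\alpha_*$. In that case $\Phi$ has a first critical point $R_f<R_*$. For $u_T$ slightly below $\Phi(R_f)$, both roots near $R_f$ give single-pulses. The small one is unstable and the large one is stable.*

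*(ii) If $\alpha\le\alpha_-$ or $A\le a$, each threshold supports at most one stable single-pulse. If $A\le a$ and $\alpha<\alpha_*$, there is one exactly when $0<u_T<\Phi(R_f)$.*

*(iii) Suppose that $A>a$, $\alpha_-<\alpha<\alpha_+$ and*

$$
(a-\sqrt C)^2\big(e^{2\pi\sigma/\nu}-1\big)>\sqrt C\,(a+1-\sigma)^2. \tag{4.3}
$$

*Then infinitely many stable single-pulses coexist at $u_T=u_M$. From some point on, their radii form an arithmetic progression with step $2\pi/\nu$. For every $A>a$, (4.3) holds when $\alpha$ is slightly above $\alpha_-$.*

For $A=2.8$ and $a=2.4$, as in [7], we have $\alpha_-\approx0.184$, $\alpha_+\approx0.939$ and $\alpha_*\approx1.25$. At the gain $\alpha=0.22$ used there, $\sigma\approx2.977$, $\nu\approx0.614$ and $u_M\approx0.1698$. The left side of (4.3) then exceeds $10^{10}$, and the right side is less than $1$.

### 4.1. ODE form of the existence function

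Let $o_j$ solve $o_j''=\omega_j^2o_j$ with $o_j(0)=a+1$ and $o_j'(0)=a+\omega_j^2$. Define the real functions

$$
D_0(R)=a(a+1)+\int_0^Ro_1'o_2',\qquad D_1(R)=a+1+\int_0^Ro_1o_2.
$$

Differentiation shows that $D_0+\omega_1^2D_1=o_1'o_2$ and $D_0+\omega_2^2D_1=o_1o_2'$. Hence

$$
D_0''=BD_0+2CD_1,\qquad D_1''=2D_0+BD_1,\qquad D_0'D_1'=D_0^2+BD_0D_1+CD_1^2. \tag{4.4}
$$

**Lemma 4.2.** *The radius $R_*$ is the first positive zero of $D_0D_1$, or $\infty$ if there is none. For $R<R_*$,*

$$
1-\alpha\Phi=\frac{D_0}{aD_1},\qquad p_R'(R)=\frac{D_1'}{D_1}-(a+1). \tag{4.5}
$$

*Proof.* First assume $C\neq0$, $\omega_1^2\ne\omega_2^2$ and $D_0(R)\neq0$. Put

$$
y(x)=\frac1C+\frac{a\,[\omega_2^2o_2(R)\cosh\omega_1x-\omega_1^2o_1(R)\cosh\omega_2x]}{C(\omega_1^2-\omega_2^2)D_0(R)},\qquad z=(\partial+a)(\partial+1)y.
$$

Since $(\partial+a)(\partial+1)\cosh\omega_jx=o_j'(x)$, at $x=R$ we have

$$
z=z'=0,\qquad z''=aD_1/D_0,\qquad z'''=aD_1'/D_0.
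$$

Let $Q=(\partial-a)(\partial-1)z$. The even functions $\phi_a=y-y''$ and $\phi_1=a^2y-y''$ satisfy $\kappa^2\phi_\kappa-\phi_\kappa''=Q$, and $\phi_\kappa'+\kappa\phi_\kappa=0$ at $R$, for $\kappa=a,1$ respectively. Therefore

$$
\int_{-R}^Re^{-\kappa|x-x'|}Q(x')\,dx'=2\kappa\phi_\kappa(x).
$$

It follows that $T_RQ=y''''-By''+Cy=1$. For $R<R_*$ we obtain

$$
q_0D_0=aD_1,\qquad Q_R'(R)D_0=a\big(D_1'-(a+1)D_1\big).
$$

These identities extend to the excluded radii and gains by continuity.

On $(0,R_*)$ the function $q_0$ is positive and $C^1$. So $D_0$ and $D_1$ can vanish only together, and at such a point $q_0D_0'=aD_1'$. The last identity in (4.4) would make both derivatives zero, forcing $D_0\equiv D_1\equiv0$. Hence $D_0,D_1>0$ on $(0,R_*)$. If $R_*<\infty$, one of them vanishes at $R_*$ by Property 4. $\square$

For example, with $A=2.8$, $a=2.4$ and $\alpha=0.22$, (4.5) gives $\Phi(0.683035)\approx0.40027$, in agreement with the large pulse of [7].

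### 4.2. Descending arcs

Let $F=D_0'D_1-D_0D_1'$. By (4.5), $\Phi'<0$ exactly where $F>0$. Also

$$
F(0)=-2\alpha a(a+1)^2(A-1)<0,\qquad F'=2(CD_1^2-D_0^2).
$$

If $C\le0$, then $F<0$ everywhere. If $C>0$, put $U=D_0+\sqrt C D_1$ and $V=D_0-\sqrt C D_1$. By (4.4),

$$
U''=\sigma^2U,\qquad V''=-\nu^2V,\qquad U'^2-\sigma^2U^2=V'^2+\nu^2V^2, \tag{4.6}
$$

$$
F'=-2UV,\qquad 2\sqrt C\,F=V'U-VU'. \tag{4.7}
$$

We have $U>|V|$ on $[0,R_*)$, and $\Phi=u_M$ exactly where $V=0$.

**Lemma 4.3.** *The set $\mathcal D=\{R<R_*:\Phi'(R)<0\}$ is nonempty if and only if $\alpha<\alpha_*$.*

*If $\alpha\le\alpha_-$, then $\mathcal D=(R_f,\infty)$ and $\Phi(\infty)=u_M$.*

*If $\alpha_-<\alpha<\alpha_*$, let $R_1<R_2<\cdots$ be the zeros of $V$ in $(0,R_*)$ at which $V'>0$. They are spaced by $2\pi/\nu$, and $\mathcal D$ consists of one interval $I_j$ around each $R_j$. The left end of $I_1$ is the first critical point $R_f$. If $\alpha<\alpha_+$, there are infinitely many $R_j$.*

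*Proof.* The numbers $\omega_j^2$ solve $\alpha m(s)=1$, where

$$
m(s)=\frac{2aA}{a^2-s}-\frac2{1-s}.
$$

On $(1,a^2)$ the function $m$ is convex, with minimum $1/\alpha_-$. On $(-\infty,1)$ it rises from $0$ to the maximum $1/\alpha_+$ and then falls to $-\infty$. The maximum is attained at a negative point exactly when $A<a^3$. With $C\le0$ already settled, there remain three cases.

*Positive roots.* Take $\omega_j>0$. Then $o_j,o_j'>0$, so $D_0$ and $D_1$ increase and $R_*=\infty$. With $\beta_j^\pm=(\omega_j\pm a)(\omega_j\pm1)$ we have $o_j'\pm\omega_jo_j=\beta_j^\pm e^{\pm\omega_jR}$, so

$$
2V'=\beta_1^+\beta_2^-e^{(\omega_1-\omega_2)R}+\beta_1^-\beta_2^+e^{-(\omega_1-\omega_2)R}.
$$

If $\alpha\le\alpha_-$, then $1<\omega_j<a$, and $V$ decreases to $-\infty$. By (4.7), $F$ has exactly one zero, after which it is positive. Since $U$ grows like $e^{(\omega_1+\omega_2)R}$, we have $V/U\to0$ and $\Phi\to u_M$.

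Otherwise $0<\omega_j<1$, which requires $A>a^3$ and $\alpha\ge\alpha_+$. Then $V(0)>0$ and $V'>0$, so $F<0$ everywhere.

*Nonreal roots, or a double negative root.* Here $D_0'=|o_1'|^2$ and $D_1'=|o_1|^2$, so $R_*=\infty$. The function $V$ is a nonzero sinusoid of frequency $\nu$. By (4.7), $F$ is strictly monotone between zeros of $V$, and it has the sign of $V'$ at each zero. Together with $F(0)<0$, this gives the stated form of $\mathcal D$.

*Distinct negative roots.* This requires $A<a^3$ and $\alpha>\alpha_+$. Write $\omega_j=ik_j$ with $k_1>k_2>0$, and put $\vartheta_j=k_jR+\varphi(k_j)$. Then $k_jo_j=b_j\sin\vartheta_j$ with $b_j>0$, and

$$
U=b_1b_2\frac{\sin(\vartheta_1-\vartheta_2)}{k_1-k_2},\qquad V=b_1b_2\frac{\sin(\vartheta_1+\vartheta_2)}{k_1+k_2}.
$$

The first zero of $U$ is

$$
R_U=\frac{\pi-\varphi(k_1)+\varphi(k_2)}{k_1-k_2}\ge R_*.
$$

Wherever $|V|=U>0$, (4.6) gives $U'^2-V'^2=4\sqrt C\,U^2>0$. At such a point, $(U-|V|)'$ is nonzero and has the sign of $U'$. If $R_*<R_U$, it follows that $U'(R_*)<0$. By concavity, $U'<0$ on $[R_*,R_U]$, and so $|V|>U$ on $(R_*,R_U)$. Hence every zero of $V$ in $(0,R_U)$ lies below $R_*$.

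The argument of the previous case applies on $(0,R_U)$. Moreover, $F(R_U)$ has the sign of $V(R_U)$, so $F$ does not change sign after the last zero of $V$. Thus $\mathcal D$ has the stated form, with one interval for each $j\geq1$ such that $2\pi j<(\vartheta_1+\vartheta_2)(R_U)$. Equivalently,

$$
(j-\tfrac12)\pi<\Psi\equiv k_2R_U+\varphi(k_2).
$$

As $\alpha$ increases, $k_1$ increases and $k_2$ decreases. So $\Psi$ decreases strictly, starting from $\infty$ at $\alpha_+$. If $A>a$, this case ends when $k_2$ reaches $0$, and $\Psi\to0$. If $A\le a$, then as $\alpha\to\infty$,

$$
k_1\to\infty,\qquad k_2^2\to\frac{a(a-A)}{aA-1}<a,
$$

so $\lim\Psi<\varphi(\sqrt a)=\pi/2$. In both situations $\Psi=\pi/2$ at exactly one gain. This equation is (4.2). $\square$

### 4.3. Stability of the small and large pulse

We must now check that the profiles $u_R$ are pulses. Suppose that $\Phi(R)>0$ and $p_R\ge1$. For $x\ge R$ we have $u_R=Pe^{-ax}-Ne^{-x}$ with $P,N>0$, so $u_R'+u_R<0$. Hence $u_R'(R)<0$, and $u_R<\Phi(R)$ for $x>R$.

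When $\Phi(R)>0$, the profile $u_R$ is therefore a single-pulse exactly when $p_R>1$ on $(-R,R)$. Since $p_R'(R)<0$ for such a pulse, this is an open condition on $R$.

**Lemma 4.4.** *If $\alpha<\alpha_*$ and $0<R\le R_f$, then $u_R$ is a single-pulse and is strictly decreasing on $[0,R]$.*

*Proof.* We first show that $\Gamma_R\ge0$. Translate the interval to $[0,s]$, and denote its resolvent kernel by $\Gamma^s$. Differentiating the resolvent equation gives the Bellman–Krein formula [3, Lemma 2.1]

$$
\partial_s\Gamma^s(x,y)=\alpha\Gamma^s(x,s)\Gamma^s(s,y).
$$

Also $\Gamma^s(x,y)=\Gamma^s(y,x)=\Gamma^s(s-x,s-y)$. So $g_s=\Gamma^s(\cdot,0)$ solves the Volterra equation

$$
g_s(x)=w_\alpha(x)+\alpha\int_x^sw_\alpha(t)\,g_t(t-x)\,dt.
$$

Since $w_\alpha\ge0$ on $[0,2R_f]$, successive approximation gives $g_s\ge0$ for $s\le2R_f$. For $x\le y$, integrating the Bellman–Krein formula from $s=y$ now gives $\Gamma^s(x,y)\ge0$.

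Next let $G=G_1=-u_R'$, and let $\rho=\alpha G\,dx+\delta_R$ on $(0,R]$. Then $G(x)=\int w_1(x,y)\,d\rho(y)$, where

$$
w_1(x,y)=2\big(Ae^{-ay}\sinh ax-e^{-y}\sinh x\big),\qquad 0<x\le y.
$$

This kernel is positive for small $R$, so $G\geq0$ for small $R$. The condition $G\ge0$ is closed in $R$. We claim that for $R\le R_f$ it implies the open condition that $G'(0)>0$ and $G>0$ on $(0,R]$. The lemma then follows by connectedness.

Assume $G\ge0$. Then $p_R\ge1$ and $\Phi(R)>0$, so $G(R)>0$. For $x\ge0$ put

$$
\zeta(x)=\int w(x+y)\,d\rho(y)=Pe^{-ax}-Ne^{-x},\qquad P,N>0.
$$

We have $G'(0)=2(aP-N)$. If this is nonpositive, then $\zeta<0$. Because $w_0(x,y)=w_1(x,y)+2w(x+y)$, we have $G=G_0-2T_{0,R}^{-1}\zeta$. Evaluating at $R$ and using $\Gamma_R\ge0$ gives $\gamma_1>\gamma_0$. This contradicts $\Phi'(R)\ge0$.

Finally, suppose that $G(x_1)=0$ with $0<x_1<R$. Split $\rho=\rho_-+\rho_+$ into its parts below and above $x_1$. Both parts are nonzero. Put $J_\pm=\int w_1(\cdot,y)\,d\rho_\pm(y)$. On $(0,x_1)$ we have $T_{1,x_1}G=J_+$, so

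$$
\int J_-\,d\rho_+=\int J_+\,d\rho_-=\alpha\langle G,T_{1,x_1}G\rangle>0.
$$

Since $J_-(x_1)+J_+(x_1)=0$, one of the two terms is nonpositive. On $(0,x_1]$, the function $J_+$ has the form $P\sinh ax-N\sinh x$ with $P,N>0$. So $J_+(x_1)\le0$ forces $J_+<0$ on $(0,x_1)$. On $[x_1,\infty)$, the function $J_-$ has the form $Pe^{-ax}-Ne^{-x}$ with $P,N>0$. So $J_-(x_1)\le0$ forces $J_-<0$ beyond $x_1$. Either alternative contradicts the last display. $\square$

*Proof of Theorem 4.1(i).* If $\alpha\ge\alpha_*$, Lemma 4.3 and Theorem 3.1 exclude stable single-pulses. If $\alpha<\alpha_*$, Lemma 4.4 and openness show that $u_R$ is a single-pulse for all $R$ near $R_f$. There $\Phi'$ changes from positive to negative, and Theorem 3.1 applies. $\square$

### 4.4. The number of stable pulses

*Proof of Theorem 4.1(ii).* For $\alpha\le\alpha_-$, the function $\Phi$ is injective on $\mathcal D$, which gives uniqueness.

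Now let $A\le a$ and $\alpha_-<\alpha<\alpha_*$, so that $C\ge a^2$. Put $\ell=2\pi/\nu$. For a single-pulse with $R<R_*$, the function

$$
y=p_R-(1-\alpha u_T)a^2/C
$$

is positive on $[0,R]$ and is an even solution of the homogeneous form of (4.1). The characteristic values are $\pm(\sigma\pm i\nu)/2$, so

$$
y(\ell)=-\cosh(\sigma\ell/2)\,y(0).
$$

The case of a double root follows by continuity. If $\ell\le R$, then $\cosh(\sigma\ell/2)>0$. This is clear for real $\sigma$, and for $\sigma=i(k_1-k_2)$ it follows from $\ell<R_U<\pi/(k_1-k_2)$. We would then have $y(\ell)<0$. Hence $R<\ell$.

Suppose that $R_2$ exists. Then $\ell<R_2<R_*$. By (4.6), $U'/U$ is decreasing on $[0,R_*)$. Moreover, $V$ has period $\ell$, and $V(0)=(a+1)(a-\sqrt C)\le0$. So (4.7) gives $(F/U)(\ell)\le(F/U)(0)<0$. Every $I_j$ with $j\ge2$ thus lies to the right of $\ell$. All stable single-pulses lie on $I_1$, where $\Phi$ is injective and less than $\Phi(R_f)$.

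For existence, let $A\le a$ and $\alpha<\alpha_*$. Since $u_M\le0$, the first descending arc takes every value in $(0,\Phi(R_f))$. By openness, it suffices to exclude an interior point $x_1$ with $p_R(x_1)=1$ while $p_R\ge1$ and $\Phi(R)>0$. Put

$$
l_\kappa(x)=\int_{-R}^xe^{-\kappa(x-y)}p_R(y)\,dy,\qquad r_\kappa(x)=\int_x^Re^{-\kappa(y-x)}p_R(y)\,dy.
$$

Then $u_R=A(l_a+r_a)-(l_1+r_1)$ and $u_R'=aA(r_a-l_a)-(r_1-l_1)$. Also $(l_\kappa r_\kappa)'=p_R(r_\kappa-l_\kappa)$. Integrating from $-R$ gives

$$
aA\,l_ar_a-l_1r_1=\frac{p_R^2-1}{2\alpha}.
$$

At $x_1$, both this expression and $u_R'$ vanish. Therefore

$$
(l_1+r_1)^2=a^2A^2(r_a-l_a)^2+4aA\,l_ar_a\ge aA(l_a+r_a)^2\ge A^2(l_a+r_a)^2.
$$

So $u_R(x_1)\le0$, contradicting $u_R(x_1)=\Phi(R)>0$. $\square$

*Proof of Theorem 4.1(iii).* Here $0<C<a^2$, $u_M>0$ and $0<\sigma<a+1$. By Lemma 4.3, $\Phi(R_j)=u_M$ and $\Phi'(R_j)<0$ for all $j$. It remains to show that $p_{R_j}>1$ in the interior for large $j$.

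Let $\bar p=a/\sqrt C>1$. At $R=R_j$, equation (4.1) gives

$$
p_R(x)=\bar p+y(R-x)+y(R+x),\qquad y''+\sigma y'+\sqrt C\,y=0.
$$

By (4.6), $D_1'/D_1\to\sigma$ as $R\to\infty$. Solutions $y$ decay exponentially, so the conditions $p_R(R)=1$ and (4.5) imply

$$
(y(0),y'(0))\to(1-\bar p,\;a+1-\sigma).
$$

Let $y_\infty$ be the solution with these limiting data. Then $p_R(R-t)-\bar p-y_\infty(t)\to0$ in $C^1[0,R]$.

The function $y_\infty$ starts with positive slope and increases to a first maximum $y_1$. Afterwards it stays at or above $-e^{-\pi\sigma/\nu}y_1$. Since $y'^2+\sqrt C\,y^2$ is nonincreasing,

$$
y_1^2\le(\bar p-1)^2+(a+1-\sigma)^2/\sqrt C.
$$

Condition (4.3) therefore gives $e^{-\pi\sigma/\nu}y_1<\bar p-1$. So $\bar p+y_\infty$ leaves the value $1$ transversally and stays bounded away from it thereafter. This proves the claim.

As $\alpha\downarrow\alpha_-$, we have $\nu\to0$, while $\sigma$ and $a-\sqrt C$ have positive limits. Hence (4.3) holds near $\alpha_-$. $\square$

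## 5. Coexisting stable pulses for arbitrarily small gain

For the wizard hat, a second stable pulse requires $\alpha>\alpha_-$. For faster decaying kernels, such as a difference of Gaussians, there is no such restriction.

**Theorem 5.1.** *Let $d=1$, and let $w$ be even and locally Lipschitz, with $|w(x)|\le Ke^{-x^2/K}$ for some $K$. Suppose that $w>0$ for $|x|<x_0$, that $w\le0$ and $w\not\equiv0$ for $|x|\ge x_0$, and that $\bar w=\int w>0$. Put*

$$
u_M=\frac{1-\sqrt{1-\alpha\bar w}}{\alpha}.
$$

*There is $\alpha_0>0$ with the following property. For each $\alpha\in(0,\alpha_0)$ and each $N$, almost every threshold sufficiently close to $u_M$ supports at least $N$ stable single-pulses of different radii.*

*Proof.* Take $\alpha\|w\|_1<1/3$, so that $R_*=\infty$.

*Step 1: wide profiles are pulses.* Let $W(t)=\int_0^tw$. By Neumann series and Property 2, $p_R-1$ and $p_R'$ are $O(\alpha)$, uniformly in $R$. Hence

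$$
u_R=W(R+x)+W(R-x)+O(\alpha)\quad\text{in }C^1(\mathbb R).
$$

The function $W$ is odd, $W'(0)>0$, and $W$ is bounded below by a positive constant on each half-line $[\epsilon,\infty)$. Uniformly for $t\le R$,

$$
u_R(R-t)-u_R(R)=W(t)+O(\alpha)+o(1)\quad\text{in }C^1\text{ as }R\to\infty.
$$

So for small $\alpha$, the profile $u_R$ is a single-pulse for all large $R$.

*Step 2: the resolvent on the line oscillates.* The function $M(z)=\int w(x)e^{zx}dx$ is even and entire, of order at most two. The sign pattern of $w$ gives $M(z)\to-\infty$ as real $z\to\pm\infty$. For small $\alpha$, therefore, $1-\alpha M$ has no zero on the real or imaginary axis.

It does have zeros. Otherwise Hadamard's theorem would make it the exponential of a polynomial. It tends to $1$ along the imaginary axis, so the polynomial would be constant and $M\equiv0$.

In each vertical strip, $M\to0$ at infinity, so the strip contains finitely many zeros. Let $\kappa$ be the least positive real part of a zero, and let $z_j$ be the zeros with that real part. All of them are nonreal. Choose $\kappa'\in(\kappa,2\kappa)$ so that no other zero has real part in $(0,\kappa']$.

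Put $H=\sum_{n\ge1}\alpha^nw^{*n}$, so that $\|H\|_1<1/2$. The transform of $H-\alpha w$ is $\alpha^2M^2/(1-\alpha M)$, and $M^2$ is integrable on vertical lines by Plancherel's theorem. Shifting the inversion contour gives

$$
H(x)=\sum_jP_j(x)e^{-z_jx}+O(e^{-\kappa'x}),\qquad x\ge0, \tag{5.1}
$$

with nonzero polynomials $P_j$.

*Step 3: the existence function oscillates.* Let $s=2R$ and $\bar q=1+\int H=(1-\alpha\bar w)^{-1}$. Extend $Q_R$ by zero, and put $y=Q_R-\alpha w*Q_R-1$. Then $y=0$ in $\Omega_R$, and $Q_R=\bar q+y+H*y$ on the line. So $y_s(x)=y(R+x)$, for $x>0$, satisfies

$$
(\mathcal K+\mathcal H_s)y_s=-\bar q,\qquad y_s(0^+)=-q_0(R),
$$

where

$$
\mathcal Kg=g+\int_0^\infty H(\cdot-x')g(x')\,dx',\qquad \mathcal H_sg=\int_0^\infty H(s+\cdot+x')g(x')\,dx'.
$$

The operator $\mathcal K$ is invertible on $L^1(0,\infty)$ and on bounded continuous functions. For such functions $g$,

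$$
(\mathcal K^{-1}g)(0)=\int g\,d\pi,\qquad \pi=\delta_0-(\mathcal K^{-1}H)\,dx.
$$

Since $\|\mathcal K^{-1}H\|_1<1$, the Laplace transform $\hat\pi(z)$ is nonzero for $\operatorname{Re}z\ge0$.

Let $Z(x)=\pi([0,x])$. Then $(\mathcal KZ)'=\mathcal KZ'+H=0$, so $\mathcal KZ\equiv\bar q\,Z(\infty)$. Applying $\mathcal K^{-1}$ and evaluating at zero gives $\bar q\,Z(\infty)^2=1$. Hence $\mathcal K^{-1}\bar q=\sqrt{\bar q}\,Z$.

By (5.1), $\|\mathcal H_s\|^2=O(e^{-\kappa's})$. Expanding to first order in $\mathcal H_s$ gives

$$
q_0(R)=\sqrt{\bar q}\,\Big(1-\iint H(s+x+x')Z(x')\,dx'\,d\pi(x)\Big)+O(e^{-\kappa's}).
$$

Insert (5.1). The integrations multiply the leading coefficient of $P_j$ by $\hat\pi(z_j)^2/z_j\ne0$. For some integer $k\ge0$, therefore,

$$
q_0(R)-\sqrt{\bar q}=s^ke^{-\kappa s}\big(\tau(s)+o(1)\big),
$$

where $\tau$ is a nonzero real finite trigonometric sum with no constant term. Such a sum has $\liminf\tau<0<\limsup\tau$. So $\Phi-u_M$ changes sign infinitely often.

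Choose $N$ disjoint intervals of large radii, each with $\Phi>u_M$ at its left end and $\Phi<u_M$ at its right end. By Sard's theorem, almost every $u_T$ is a regular value of the $C^1$ function $\Phi$. If such a value is close enough to $u_M$, each interval contains a root with $\Phi'<0$. Step 1 and Theorem 3.1 complete the proof. $\square$

## 6. Discussion

The two parts of Amari's theory behave differently when the gain stops saturating. The slope criterion survives exactly, once the existence function is restricted to its initial branch. In higher dimensions this curve also determines the stability of every angular mode. Uniqueness of the stable pulse does not survive in general, because $w_\alpha$ can change sign infinitely often even when $w$ changes sign once.

The additional pulses are easy to miss numerically. For $\alpha_-<\alpha<\alpha_+$, the arc $I_j$ of the wizard hat covers a range of thresholds of length $O(e^{-\sigma R_j})$. At the main kernel and gain of [7], each range is smaller than its predecessor by a factor of about $e^{30}$.

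Our results concern linear stability, in the sense of [7], of states whose active region is a ball. We have not treated nonlinear stability, double-pulses or other shapes. A root of $\Phi(R)=u_T$ gives a pulse only if its profile satisfies the threshold inequalities. We have verified these for every pulse whose existence is asserted in Theorems 4.1 and 5.1, but they must be checked separately in other applications.

## 7. Appendix: Properties of the existence function

For $m\ge n$ with $m-n$ even, put $g=T_{n,R}^{-1}r^m$ and $\psi_{n,m}(R)=g(R)$. Thus $\psi_{n,n}=R^nq_n$. Neumann series give $\psi_{n,m}=R^m(1+O(R^d))$ and $\gamma_n=O(R^{d-1})$ as $R\to0$. Define

$$
\partial_n^+=\frac d{dr}-\frac nr,\qquad \partial_n^-=\frac d{dr}+\frac{n+d-2}r,\qquad e^+=m-n,\qquad e^-=m+n+d-2,
$$

so that $\partial_n^\pm r^m=e^\pm r^{m-1}$.

**Lemma 7.1.** *For $0<R<R_*$, whenever $\mathcal Y_{n\pm1}\neq0$,*

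$$
\partial_n^\pm g=e^\pm\,T_{n\pm1,R}^{-1}r^{m-1}-\alpha\psi_{n,m}G_{n\pm1}, \tag{7.1}
$$

$$
\partial_n^\pm\psi_{n,m}=e^\pm\psi_{n\pm1,m-1}+\alpha(\gamma_n-\gamma_{n\pm1})\psi_{n,m}. \tag{7.2}
$$

*In (7.2) the operators act in the variable $R$. Terms with $e^+=0$ are omitted.*

*Proof.* Let $Y\in\mathcal Y_n$. The function $h=r^mY$ is a polynomial, so $\phi=gY=h+\alpha w*(\phi\mathbf 1_{\Omega_R})$ is $C^1$. Differentiating the convolution gives

$$
T_R\,\partial_j\phi=\partial_jh-\alpha\,g(R)\,w*(e_jY\,dS),\qquad e_j=x_j/|x|.
$$

Decompose $e_jY=Y^++Y^-$ with $Y^\pm\in\mathcal Y_{n\pm1}$. The standard gradient formula is

$$
\partial_j(gY)=(\partial_n^+g)Y^++(\partial_n^-g)Y^-.
$$

If $\mathcal Y_{n\pm1}\neq0$, we can choose $j$ and $Y$ with $Y^\pm\ne0$. Projecting onto this component gives (7.1).

Extend $g$ to all $r\ge0$ by its integral equation. Subtracting the equations for two radii and letting the radii merge gives $T_{n,R}\,\partial_Rg=\alpha g(R)R^{d-1}w_n(\cdot,R)$. That is,

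$$
\partial_Rg=\alpha\psi_{n,m}G_n. \tag{7.3}
$$

Both partial derivatives of $g$ are jointly continuous in $(r,R)$. Adding (7.1) and (7.3) at $r=R$ gives (7.2). $\square$

**Lemma 7.2.** *Properties 1–3 of Section 2.2 hold.*

*Proof.* Equation (7.2) with the plus sign and $m=n$ is (2.4). Together with $q_n(0^+)=1$, it shows that $q_n>0$ whenever $\mathcal Y_{n+1}\neq0$. Equation (7.1) with $m=n=0$ gives $\partial_rQ_R=-\alpha q_0G_1$, which is Property 2.

Using (2.4) as an integrating factor in (7.2), we obtain

$$
\psi_{0,m}=m\,q_0\int_0^R\frac{\psi_{1,m-1}}{q_0}\,dr\qquad(m\ge2), \tag{7.4}
$$

$$
\psi_{n+1,m}=\frac{m+n+d-1}{R^{n+d-1}q_n}\int_0^Rr^{n+d-1}q_n\,\psi_{n,m-1}\,dr. \tag{7.5}
$$

The constants of integration vanish because $\psi_{n,m}=O(R^m)$. The case $m=n+1$ of (7.5) is (2.5). It also gives the remaining positivity statement, $q_1>0$ for $d=1$. $\square$

**Lemma 7.3.** *If $R_*<\infty$, then $\log q_0$ is unbounded on $(0,R_*)$. This is Property 4.*

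*Proof.* Suppose that $\log q_0$ is bounded. By (2.5), each $\log q_n$ is bounded. Induction on $m$ in (7.4) and (7.5) then shows that each $\psi_{n,m}$ is bounded on $(0,R_*)$.

Let $h=r^m$. By (7.3) and the symmetry of $T_{n,R}$,

$$
\frac d{dR}\langle h,T_{n,R}^{-1}h\rangle=R^{d-1}\psi_{n,m}^2.
$$

So $\langle h,T_{n,R}^{-1}h\rangle$ stays bounded as $R\uparrow R_*$.

For some $n$, the operator $T_{n,R_*}$ has a null vector $\phi\neq0$. Restrict $\phi$ to $(0,R)$ and apply the Cauchy–Schwarz inequality:

$$
\langle\phi,h\rangle^2\le\langle\phi,T_{n,R}\phi\rangle\,\langle h,T_{n,R}^{-1}h\rangle\longrightarrow0\qquad(R\uparrow R_*).
$$

Thus $\phi$ is orthogonal to $r^{n+2j}$ on $(0,R_*)$ for every $j\ge0$. The Weierstrass theorem gives $\phi=0$, a contradiction. $\square$
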